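# Universally Optimal Pooling for Quantitative Group Testing with Adversarial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive combinatorial quantitative group testing of $n$ items when an adversary may shift the $i$-th count by up to $d_i$, and the levels $d_i$ are unknown when the pools are chosen. Let $\mathcal C=\sum_i\log_2^+\big(\sqrt n/(1+d_i)\big)$. For $o(n)$ tests, we show that $\mathcal C=n$ is a sharp threshold. Every pooling matrix, even one tailored to the levels, confuses two data vectors at Hamming distance at least $n-\mathcal C-o(n)$. Conversely, for each fixed $\epsilon>0$, a single matrix determines all but $o(n)$ items for every choice of levels with $\mathcal C\ge(1+\epsilon)n$. This matrix is random, and we give no efficient decoder for it.

As a special case, with noise $n^\delta$ and $n^\kappa$ permitted errors, $0<2\delta\le\kappa<1$, the optimal number of tests is $\frac{2+o(1)}{1-2\delta}\frac{n}{\log_2 n}$. Li and Wang had placed the constant between 2 and 8, and reached 48 explicitly. For equal noise levels we also give one explicit matrix with $O(n/\log n)$ rows and a nearly linear-time decoder. It meets the converse to within $\epsilon n$ at all levels simultaneously, and recovers a prefix of the data when the noise is too strong for full recovery. We show that this prefix guarantee cannot be extended to erasures.

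## I. Introduction

In quantitative group testing (QGT), or coin weighing, each of $n$ items is good or defective, and a test returns the number of defectives in a chosen pool. Without noise, $(2+o(1))n/\log n$ non-adaptive tests are necessary [2] and sufficient [3], [4]. All logarithms are binary, and $\log^+u=\max\{0,\log u\}$.

Once the counts can be perturbed adversarially, only partial recovery is possible. Suppose each count may move by $n^\delta$ and $n^\kappa$ errors are tolerated. Chen and Wang [5] showed that the number of tests is superpolynomial for $\kappa<2\delta$ and of order $n/\log n$ for $2\delta\le\kappa<1$. In the latter range, Li and Wang [1] bounded it between $2$ and $8$ times $\frac1{1-2\delta}\frac n{\log n}$, and gave an explicit design with constant $48$. They also pointed to work on arbitrarily wrong counts and on $\ell_1$-bounded noise. Each of these models has had its own design, tuned to the strength of the noise.

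Our first contribution is to show that, to first order, no tuning is needed. A test with noise level $d_i$ is worth $\log^+(\sqrt n/(1+d_i))$ bits. If these amounts add up to noticeably less than $n$, every design fails on a constant fraction of the items. One design succeeds whenever they add up to $(1+\epsilon)n$. Both statements hold for $o(n)$ tests (Theorem II.1).

For example, let half of the tests have noise $n^{0.1}$ and the other half $n^{0.4}$. Then $(4+o(1))n/\log n$ tests are necessary even if the designer knows which half is which. That many also suffice if the adversary picks the halves after seeing the matrix. The theorem determines the leading constant in [1], and that of mixtures of $\ell_p$-bounded noise, erasures and wrong counts.

The obstacle to a sharp constant is that there are $2^n$ data vectors but $3^n$ differences between them. A union bound for a matrix with independent entries therefore loses a factor $\log 3$. We assemble each pool from random rows of a fixed small detecting matrix. Such pools sort the differences into only $2^{(1+\epsilon)n}$ classes, yet each count remains spread out.

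Our second contribution is an explicit design for equal noise levels (Theorem III.1). It has at most $\sigma n/\log n$ rows, for any fixed $\sigma$. Under noise $n^\delta$ it recovers the first $\min\{1,\sigma(\frac12-\delta)-\epsilon\}n$ items with $O(n^{2\delta})$ errors, and neither the matrix nor the decoder is told $\delta$. This meets our converse to within $O(\epsilon n)$ for every $\delta$. In particular, it lowers the explicit constant from $48$ to any number above $2$ when $\kappa>2\delta$.

### Related Works

Bshouty [6] studied a fraction of wrong or erased counts. For exact recovery from a fraction $\tau<1/4$ of wrong counts, Erdoğan, Maringer and Polyanskii [7] obtained the leading constant $2\log3/(1-2\tau)$. Our constant is $2/(1-2\tau)$ for all $\tau<1/2$, but we allow $O(1)$ errors. Dwork and Yekhanin [9] treated bounded noise together with wrong counts, using $\Theta(n)$ queries. Recent results for random noise and sparse data appear in [10].

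Several of our ideas have earlier sources.

- The notion of universality follows approximately universal codes for fading channels [11] and the Singleton bound in the metric of [12].
- The converse refines the packing arguments of [1], [2], and iterates them as in partial colouring [19].
- The explicit design uses Hadamard products as in [1], [8], the matrix of Chang and Weldon [8], modular check rows in the spirit of [6], [7], and superposition coding [13].
- Its final correction stage uses the expander embedding of [1], with bit-flipping decoding [16].
- Theorem II.2 adapts the converse for priority encoding [14].

Section II states the problem and its limits. Section III gives the explicit design. Section IV proves the limits, and Section V concludes.

## II. The Testing Problem and Its Fundamental Limits

### A. Problem formulation

The problem has three ingredients.

1. *Data:* an arbitrary vector $x\in\{0,1\}^n$.
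2. *Tests:* a pooling matrix $R\in\{0,1\}^{s\times n}$ with rows $R_1,\dots,R_s$.
3. *Noise:* a *profile* $\mathbf d\in[0,\infty]^s$. The outcome is $y=Rx+e$, where $|e_i|\le d_i$. The level $d_i=\infty$ erases test $i$.

We write $d_{(q)}$ for the $q$-th smallest level.

**Definition II.1.** The *ambiguity* of $R$ under $\mathbf d$ is
$$k(R,\mathbf d)=\max\big\{\|z\|_0:\ z\in\{0,\pm1\}^n,\ |R_iz|\le2d_i\text{ for all }i\big\}.$$

This is the largest distance between two data vectors that can produce the same outcome. Any vector consistent with $y$ is within distance $k(R,\mathbf d)$ of $x$, and no decoder can guarantee less than half of that. As in [1], $s^*(n,k,d)$ denotes the least $s$ for which some $R$ has ambiguity at most $k$ when all levels equal $d$.

**Definition II.2.** The *capacity* of a profile is
$$\mathcal C(\mathbf d)=\sum_{i=1}^s\log^+\frac{\sqrt n}{1+d_i}.$$

### B. Fundamental limits

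**Theorem II.1.** For every $\epsilon\in(0,1)$ there are $c,B>0$ such that the following hold for all large $n$ and all $s$ with $\log n\le s\le cn$.

(a) Every pooling matrix $R$ and every profile $\mathbf d$ satisfy $k(R,\mathbf d)\ge n-\mathcal C(\mathbf d)-\epsilon n$.

(b) There is one pooling matrix $R$ such that every profile with $\mathcal C(\mathbf d)\ge(1+\epsilon)n$ satisfies
$$k(R,\mathbf d)\le\min\Big\{n\,2^{-n/s},\ \min_{1\le q\le s}2^{Bs/q}\,(1+d_{(q)})^2\Big\}.\tag{1}$$

The first term in (1) is $o(n)$ when $s=o(n)$. The second gives ambiguity $O((1+d)^2)$ as soon as a constant fraction of the tests have level at most $d$.

*Proof.* The theorem follows from two lemmas, proved in Section IV.

**Lemma II.1 (Achievability).** For suitable $c$ and $B$, the random matrix of Section IV-A has property (b) with probability at least $1-2^{-s}$.

**Lemma II.2 (Converse).** Let $1\le s\le n/4$ and $\Lambda=s\log\frac{\mathrm e(n+s)}s$. Every pooling matrix $R$ and every profile $\mathbf d$ satisfy $k(R,\mathbf d)\ge n-\mathcal C(\mathbf d)-3\Lambda$.

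For small $c$ we have $3\Lambda\le\epsilon n$, which gives (a). ∎

The theorem extends to any set $\mathcal N$ of noise vectors that is closed under changing signs of coordinates and shrinking them. Two data vectors are confusable when $R(x-x')\in\mathcal N-\mathcal N$. This difference set is the union of the boxes $\{v:|v_i|\le|e_i|+|e_i'|\}$ over $e,e'\in\mathcal N$. The ambiguity under $\mathcal N$ is thus the largest ambiguity under the profiles $(|e|+|e'|)/2$. The same matrix therefore serves all such noise models, with the infimum of the capacities in place of $\mathcal C$.

**Corollary II.1.** Fix $\gamma>0$. Suppose $d\to\infty$, $d=o(\sqrt n)$ and $d^2\le k\le(1-\gamma)n$. Then
$$s^*(n,k,d)=(2+o(1))\frac{n-k}{\log(n/d^2)}.$$
In particular, $s^*(n,n^\kappa,n^\delta)=\frac{2+o(1)}{1-2\delta}\frac n{\log n}$ for $0<2\delta\le\kappa<1$.

*Proof.* The capacity is at most $\frac s2\log(n/d^2)$, and $\Lambda=o(n)$ when $s=o(n)$. Lemma II.2 then gives the lower bound.

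For the upper bound, leave $\lfloor k-d^2\rfloor$ items out of all pools. It suffices to reach ambiguity $d^2$ on the other $n'=(1+o(1))(n-k)$ items. By (1) with $q=s$, ambiguity $W=2^B(1+d)^2$ is reached with $(2+2\epsilon+o(1))n'/\log(n/d^2)$ tests.

It remains to handle the differences $z$ with $d^2<\|z\|_0\le W$, of which there are at most $(2\mathrm en/W)^W$. By the central limit theorem, a uniformly random pool $r$ has $|rz|>2d$ with probability at least an absolute positive constant. A union bound shows that $O(W\log(n/W))$ further pools detect all of them. This number is $o(n/\log(n/d^2))$. Finally, let $\epsilon\to0$. ∎

**Corollary II.2.** Fix $0\le\delta<\frac12$, $0<p\le\infty$, $\epsilon\in(0,1)$, and $\rho,\tau\ge0$ with $\rho+2\tau<1$. Let the adversary add noise with $\|e\|_p\le s^{1/p}n^\delta$, erase up to $\rho s$ outcomes, and replace up to $\tau s$ outcomes arbitrarily. Put
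$$s_0=\frac{2}{(1-2\delta)(1-\rho-2\tau)}\,\frac n{\log n}.$$
For large $n$, ambiguity $O(n^{2\delta})$ is achievable with $\lceil(1+\epsilon)s_0\rceil$ tests. With at most $(1-\epsilon)s_0$ tests, the ambiguity is $\Omega(n)$.

*Proof.* Two explanations of one outcome have the same erasures. They are therefore confusable under a profile that equals $(|e|+|e'|)/2$ outside at most $(\rho+2\tau)s$ tests. By Markov's inequality, all but $o(s)$ of these finite levels are at most $n^\delta\log n$, and $\Omega(s)$ of them are $O(n^\delta)$. The capacity is thus at least $(1-o(1))ns/s_0$, and (1) applies with $\epsilon/2$ in place of $\epsilon$.

Conversely, the adversary can realize a profile with $\lfloor\rho s\rfloor+2\lfloor\tau s\rfloor$ infinite levels and all other levels $n^\delta$. Apply Lemma II.2. ∎

Below the threshold, one may still hope to recover a designated part of the data. Section III does so optimally for equal levels. Under erasures it has a price.

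**Theorem II.2.** Let $q_1\le q_2\le s$ with $q_1=\Omega(n/\log n)$. Suppose that any $q_1$ noiseless outcomes of $R$ determine the first $n_1$ items up to $o(n)$ errors. Suppose also that any $q_2$ of them determine all items up to $o(n)$ errors. Then
$$\frac{n_1}{q_1}+\frac{n-n_1}{q_2}\le\Big(\frac12+o(1)\Big)\log n.$$

In particular, if $q_2\le(1+\epsilon)2n/\log n$ and $q_1\le(1-\gamma)q_2$ for fixed $\gamma>0$, then $n_1\le(\epsilon/\gamma+o(1))n$. A matrix that is optimal against erasures can therefore guarantee essentially no prefix below the threshold. The proof is in Section IV-B.

## III. Explicit Construction of a Pooling Matrix for All Equal Noise Levels

**Theorem III.1.** Fix $\sigma,\epsilon>0$. For all large $n$, a pooling matrix with at most $\sigma n/\log n$ rows can be built in deterministic polynomial time. It has a decoder that uses $n(\log n)^{O(1)}$ arithmetic operations and satisfies the following guarantee.

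For every $\delta\in[0,\frac12]$, every $x$ and every noise vector with $\|e\|_\infty\le n^\delta$, the output agrees with $x$ in all but $O(n^{2\delta})$ of the first
$$\min\{1,\ \sigma(\tfrac12-\delta)-\epsilon\}\,n$$
positions. The matrix and decoder do not depend on $\delta$, and the implied constants depend only on $\sigma$ and $\epsilon$.

At level $n^\delta$, the capacity of these tests is at most $\sigma(\frac12-\delta)n$. So by Lemma II.2, no matrix of this size, even one designed for $\delta$, has ambiguity smaller by more than $\epsilon n+o(n)$.

We divide the items into classes and superimpose the classes on the same tests at decreasing amplitudes. Fix an integer $K\ge\max\{2,3\sigma/\epsilon\}$, and set
$$F=2^{\lfloor(\log n)/K^2\rfloor},\qquad L=2^t=F^{K-1},\qquad N=\tfrac12L(t+2),\qquad m_j=F^{K(K-j)}\quad(1\le j<K).$$
Then $F^{K^2}\le n\le(2F)^{K^2}$, $m_j/m_{j+1}=LF$ and $m_1L\le n/F$.

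Let $G$ be the largest multiple of $m_1$ with $GL\le(1-1/K)\sigma n/\log n$. The data are cut into consecutive classes $x^{(1)},\dots,x^{(K-1)}$, each consisting of $G$ groups of $N$ items. If there are too few items, we pad with zeros. If there are too many, the last ones are not tested.

We write $H_m$ for the Sylvester–Hadamard matrix of order $m$. A row with entries in $\{0,\pm1\}$ can be measured by two pools, which doubles the noise bound.

### A. A basic block that tolerates wrong counts

Following [8], define
$$D_0=(1),\qquad D_{u+1}=\begin{pmatrix}D_u&D_u&I\\D_u&-D_u&0\end{pmatrix}.$$
The matrix $D=D_t$ has size $L\times N$ and entries in $\{0,\pm1\}$.

**Lemma III.1.** We have $\|D\|^2\le2L$ in operator norm. Put $r=\lfloor L/\log^2n\rfloor$. There is an explicit binary matrix $E$ with $N$ columns and $O(L/\log n)$ rows such that any $v\in\{0,1\}^N$ can be recovered from $(Dv,Ev)$ when at most $r$ entries are replaced by arbitrary integers. Recovery takes $N(\log n)^{O(1)}$ operations.

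*Proof.* The matrix $D_{u+1}D_{u+1}^{\mathsf T}$ is block diagonal, with blocks $2D_uD_u^{\mathsf T}+I$ and $2D_uD_u^{\mathsf T}$. Hence $\|D_u\|^2\le2^{u+1}-1$.

For binary $v=(v_1,v_2,v_3)$, the two halves of $D_{u+1}v$ add up to $2D_uv_1+v_3$. Parity reveals $v_3$, and then $D_uv_1$ and $D_uv_2$ follow. Recursion recovers $v$ from $Dv$ in $O(N)$ operations.

Choose a prime $p\in(2N,4N]$. Take a systematic Reed–Solomon code $\{(a,Qa):a\in\mathbb F_p^L\}$ of length $L+2r$. Represent the entries of $QD$ modulo $p$ by integers in $[0,p)$, and expand this matrix in binary as $\sum_b2^bE_b$. Let $E$ be the stack of the matrices $E_b$. It has $2r\lceil\log p\rceil$ rows.

Modulo $p$, the vector $(Dv,\sum_b2^bE_bv)$ is a codeword, and each wrong entry spoils at most one of its symbols. Fast Reed–Solomon decoding [21] returns $Dv$ modulo $p$. This determines $Dv$, whose entries lie in $[-N,N]$. ∎

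### B. Correcting a sublinear number of errors

We use the following result of [15, Theorem 3.5]. For each fixed $\alpha>0$ and all $w\le n'$, there is an explicit simple bipartite graph with these properties:

- It has $n'$ left vertices, each of degree $\Delta=(\log n')^{O(1)}$.
- It has at most $\Delta^2w^{1+\alpha}$ right vertices.
- Every set $S$ of at most $w$ left vertices has $|\Gamma(S)|\ge\frac{19}{20}\Delta|S|$ neighbours.
- Each neighbour is computable in polylogarithmic time.

**Lemma III.2.** Let $w_0=\lceil n/\sqrt F\rceil$. There is an explicit $\pm1$ matrix $P$ with $GN$ columns and $o(n/\log n)$ rows with the following property. Suppose we are given $Pv+e$, where $v$ is binary, $\|e\|_\infty\le2d$ and $1\le d^2\le w_0/200$. Then any binary estimate of $v$ with at most $w_0$ errors can be improved to one with at most $103d^2$ errors. This takes $n(\log n)^{O(1)}$ operations and does not require knowing $d$.

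*Proof.* Take the graph with $n'=GN$, $w=2w_0$ and $\alpha=1/(4K^2)$. Pad its right side to a power of two $m$. Then $m\le n^{1-\alpha}(\log n)^{O(1)}$.

Write its adjacency matrix as $T=T_1+\dots+T_\Delta$, where each $T_a$ has a single $1$ in each column. Let $P$ be the stack of the matrices $H_mT_a$.

Inverting $H_m$ gives $T_av$ with squared error at most $4d^2$. After rounding, at most $16d^2$ entries are wrong. Summing over $a$ gives a vector $u$ that equals $Tv$ outside a set $Z$ with $|Z|\le16\Delta d^2$.

Given an estimate $\hat v$, call a right vertex *unsatisfied* if $u-T\hat v$ is nonzero there. In one round, flip every item that has more than $\Delta/2$ unsatisfied neighbours. Let $S$ be the error set before the round, with $|S|\le w_0$. We bound the two kinds of errors that remain.

*Errors not flipped.* Call this set $S_1$. By expansion, at most $\Delta|S|/10$ edges join $S$ to vertices with several neighbours in $S$. A vertex with exactly one neighbour in $S$ is unsatisfied unless it lies in $Z$. Hence $|S_1|\Delta/2\le\Delta|S|/10+|Z|$, that is,
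$$|S_1|\le|S|/5+32d^2.$$

*Correct items flipped.* Call this set $S_2$. Each of its members has more than half of its neighbours in $\Gamma(S)\cup Z$. For any $S'\subseteq S_2$ with $|S'|\le w_0$,
$$\tfrac{19}{20}\Delta(|S|+|S'|)\le|\Gamma(S\cup S')|\le\Delta|S|+|Z|+\tfrac12\Delta|S'|.$$
Thus $|S'|\le|S|/9+36d^2<w_0$. No subset of $S_2$ has size $w_0$, so the bound holds for $S_2$ itself.

The new error set has size at most $|S|/3+68d^2\le w_0$. After $\lceil\log n\rceil$ rounds, its size is at most $102d^2+1$. ∎

### C. The pooling matrix

Put
$$W_j=I_{G/m_j}\otimes H_{m_j},\qquad A_j=W_j\otimes D,\qquad A=[A_1\ \cdots\ A_{K-1}].$$
Then $W_j^{\mathsf T}W_j=m_jI$ and $\|A_j\|^2\le2Lm_j$. Let $A^+$ be the positive part of $A$, and let $|A_j|$ be the entrywise absolute value of $A_j$. We perform three families of tests.

1. The $GL$ rows of $A^+$.
2. For each $j$, the distinct rows of $|A_j|$, applied to class $j$ alone. There are at most $GL/m_j$ of them.
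3. For each $j$, the signed rows of $W_j\otimes E$ and of $P$, applied to class $j$ alone.

Families 2 and 3 contain $o(n/\log n)$ tests, so the total is at most $\sigma n/\log n$ for large $n$.

Let $d=n^\delta$. Since $Ax=2A^+x-\sum_j|A_j|x^{(j)}$, families 1 and 2 give $Ax$ with error at most $(K+1)d$ in each coordinate.

### D. Decoding algorithm and complexity

*Proof of Theorem III.1.* For $j=1,\dots,K-1$, the decoder takes the following steps.

1. Subtract $\sum_{i<j}A_i\hat x^{(i)}$ from the measured value of $Ax$.
2. Apply $m_j^{-1}W_j^{\mathsf T}\otimes I$ to the result, and also to the measured value of $(W_j\otimes E)x^{(j)}$. Round to integers.
3. Decode each group by Lemma III.1, returning zeros on failure.
4. Improve this estimate by Lemma III.2 to obtain $\hat x^{(j)}$.

With the fast Hadamard transform and the recursion for $D$, every step costs $n(\log n)^{O(1)}$ operations.

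We claim that if $d^2\le m_j/F$, then $\hat x^{(j)}$ has at most $103d^2$ errors. The proof is by induction on $j$, since the condition for $j$ implies it for all $i<j$.

Step 1 produces $A_jx^{(j)}+f$. The error $f$ is a sum of at most $K$ terms, of three kinds.

- The measurement noise has squared norm at most $GL(K+1)^2d^2$.
- An earlier class $i<j$ leaves $A_i(x^{(i)}-\hat x^{(i)})$. Its squared norm is at most $2Lm_i\cdot103d^2\le206\,GLd^2$, because $m_i\le G$.
- A later class $i>j$ contributes $A_ix^{(i)}$. Its squared norm is at most $2Lm_i\cdot GN\le GL(t+2)m_j/F$.

Therefore $\|f\|_2^2=O(GLm_j\log n/F)$.

The transform in Step 2 divides squared norms by $m_j$. It yields the vectors $(Dv,Ev)$, for all $G$ groups $v$ of class $j$, with total squared error $O(GL\log n/F)$. The $E$ part contributes only $O(GLd^2/m_j)=O(GL/F)$ to this total.

Rounding can spoil an entry only if its error is at least $1/2$. So $O(GL\log n/F)$ entries are wrong, and only $O(G\log^3n/F)$ groups contain more than $r$ wrong entries. Step 3 thus leaves $O(n\log^3n/F)\le w_0$ errors. Since $d^2\le m_1/F\le w_0/200$, Lemma III.2 proves the claim.

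Finally, $m_j/F\ge2^{-K^2}n^{1-j/K-1/K^2}$. For large $n$, the claim therefore covers every $j\le K(1-2\delta)-1$, which is at least $K(1-2\delta)-2$ classes. Each class has
$$GN=(1-o(1))\Big(1-\frac1K\Big)^2\frac{\sigma n}{2K}$$
positions. The covered classes span at least $\big(\sigma(\frac12-\delta)-2\sigma/K-o(1)\big)n$ positions, uniformly in $\delta$, and contain at most $103Kd^2$ errors. Since $2\sigma/K<\epsilon$, the theorem follows. ∎

## IV. Proofs of the Fundamental Limits

Both directions rest on one packing bound.

**Lemma IV.1.** Let $A\in[-1,1]^{s\times m}$ and $a_1,\dots,a_s>0$. Let $X\subseteq[0,1]^m$ be such that any two distinct $x,x'\in X$ satisfy $|A_i(x-x')|\ge a_i$ for some $i$. Then
$$|X|\le\binom{m+s}s\prod_{i=1}^s\max\{1,\sqrt s/a_i\}.$$

*Proof.* The boxes $Ax+\prod_i(0,a_i)$, for $x\in X$, are disjoint. They lie in the zonotope generated by the columns of $A$ and the $s$ coordinate vectors scaled by $a_1,\dots,a_s$.

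The volume of a zonotope in $\mathbb R^s$ is the sum of the absolute determinants of all $s$-subsets of its generators [17]. Here each such determinant is $\prod_{i\notin J}a_i$ times a minor of $A$ on some row set $J$. By Hadamard's inequality, it is at most $\prod_i\max\{a_i,\sqrt s\}$. Dividing by $\prod_ia_i$ gives the bound. ∎

### A. Proof of achievability (Lemma II.1)

**The ensemble.** By [3], [4], there are binary $\ell\times b$ matrices $M$ that are injective on $\{0,1\}^b$, with $\ell=(2+o(1))b/\log b$ as $b\to\infty$.

Choose one vector $z\in\{0,\pm1\}^b$ for each value of $Mz$. Apply Lemma IV.1 to the points $(z+\mathbf1)/2$, with all $a_i=1/2$. This gives
$$\big|M\{0,\pm1\}^b\big|\le\binom{b+\ell}\ell(2\sqrt\ell)^\ell=2^{(1+o(1))b}.$$
Fix $b$, depending only on $\epsilon$, so that this count is at most $2^{(1+\epsilon/8)b}$.

Split the items into $\lceil n/b\rceil$ groups of size $b$, padding with zeros. The rows of $R$ are independent. Each is generated by choosing, independently for every group $g$, a uniform index $a_g\in\{1,\dots,\ell\}$ and a uniform bit $\xi_g$. On group $g$, the row equals $\xi_gM_{a_g}$.

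**Counting differences.** For $z\in\{0,\pm1\}^n$ with groups $z_g$, put $Y(z)=(Mz_g)_g$. The vector $Rz$ depends on $z$ only through $Y(z)$. As $z$ ranges over the vectors of weight $w$, the number of values of $Y(z)$ is at most $2^{h(w)}$, where for large $n$
$$h(w)=\min\big\{(1+\epsilon/8)^2n,\ w\log(2\mathrm en/w)\big\}.$$

**One test.** Fix $z$ of weight $w\ge1$, and let $Z=\sum_g\xi_g(Mz_g)_{a_g}$ be the value of one row on $z$.

At least $w/b$ groups have $z_g\ne0$. In each of them $Mz_g\ne0$, because $z_g$ is a difference of two distinct binary vectors. So the number $V$ of groups with $(Mz_g)_{a_g}\ne0$ stochastically dominates a binomial variable with parameters $\lceil w/b\rceil$ and $1/\ell$. Consequently $\mathbb E[1/(V+1)]\le b\ell/w$.

Condition on the indices $a_g$. By the Erdős–Littlewood–Offord inequality [18], $Z$ takes any given value with probability at most $\binom V{\lfloor V/2\rfloor}2^{-V}\le(V+1)^{-1/2}$. By Jensen's inequality, every value of $Z$ has unconditional probability at most $\sqrt{b\ell/w}$.

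As $Z$ is an integer, $\Pr\{1+|Z|\le v\}\le2v\sqrt{b\ell/w}$ for all $v>0$. Therefore
$$U=\max\Big\{1,\ \frac{\sqrt w}{2\sqrt{b\ell}\,(1+|Z|)}\Big\}$$
satisfies $\Pr\{U>u\}\le1/u$ for $u\ge1$. With $\lambda=(1+\epsilon/8)^{-1}$, it follows that $\mathbb E\,U^\lambda\le1/(1-\lambda)$.

**All tests and all differences.** Let $U_1,\dots,U_s$ be the values of $U$ for the $s$ rows. By independence and Markov's inequality,
$$\Pr\Big\{\lambda\sum_i\log U_i\ge h(w)+s\log\frac1{1-\lambda}+2s\Big\}\le2^{-h(w)-2s}.$$
Take a union bound over $w$ and over the values of $Y(z)$. The total failure probability is at most $n2^{-2s}\le2^{-s}$.

Note that $(1+\epsilon/8)^3\le1+\epsilon/2$. Outside the failure event, every nonzero $z\in\{0,\pm1\}^n$, of weight $w$, therefore satisfies
$$\Phi(z):=\sum_{i=1}^s\log^+\frac{\sqrt w}{1+|R_iz|}\le\min\Big\{\Big(1+\frac\epsilon2\Big)n,\ 2w\log\frac{2\mathrm en}w\Big\}+B_0s.\tag{2}$$
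Here $B_0=\log(2\sqrt{b\ell})+\lambda^{-1}\big(2+\log\frac1{1-\lambda}\big)$ depends only on $\epsilon$. Inequality (2) does not involve the noise, which is why one matrix serves every profile.

**Deducing (1).** Let $\mathcal C(\mathbf d)\ge(1+\epsilon)n$. Suppose that $z$ has weight $w\ge1$ and $|R_iz|\le2d_i$ for all $i$. Then
$$\Phi(z)\ge\sum_i\log^+\frac{\sqrt w}{2(1+d_i)}\ge(1+\epsilon)n-s-\frac s2\log\frac nw.\tag{3}$$

- If $w\ge n/100$, then (2) and (3) give $\epsilon n/2\le(B_0+5)s$.
- If $n2^{-n/s}\le w<n/100$, they give $n/2-s\le n/5+B_0s$.

Both are impossible when $s\le cn$ and $c$ is small enough. Hence $w<n2^{-n/s}$.

Put $\nu=n/s$, and assume $c\le1/8$, so that $\nu\ge8$. Since $w\log(2\mathrm en/w)$ increases in $w$,
$$2w\log(2\mathrm en/w)\le2s\nu(\nu+3)2^{-\nu}\le s.$$
Thus (2) gives $\Phi(z)\le(B_0+1)s$. Keeping only the $q$ smallest levels in the first inequality of (3), we obtain
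$$q\log\frac{\sqrt w}{2(1+d_{(q)})}\le(B_0+1)s.$$
This is (1) with $B=2B_0+4$. ∎

### B. Proofs of the converses (Lemma II.2 and Theorem II.2)

*Proof of Lemma II.2.* Replacing levels above $n$ by $n$ changes neither the capacity nor the ambiguity, so we may assume all levels are finite. Write $\mathcal C=\mathcal C(\mathbf d)$, and put
$$r=\lceil n/s\rceil,\qquad a_i=\lfloor2d_i/r\rfloor+1\ge\frac{1+d_i}{2r}.$$
We will use $\sum_{j\le s}\binom nj\le\binom{n+s}s\le2^\Lambda$ and $s\log r\le\Lambda$. Since $2\sqrt s\le\sqrt n$,
$$\binom{n+s}s\prod_i\max\{1,\sqrt s/a_i\}\le2^{\Lambda}\,r^s\,2^{\mathcal C}\le2^{\mathcal C+2\Lambda}.\tag{4}$$

Let $S$ be any set of more than $\mathcal C+3\Lambda$ items. A greedy choice gives a code in $\{0,1\}^S$ whose pairwise distances exceed $s$ and whose size is at least $2^{|S|-\Lambda}>2^{\mathcal C+2\Lambda}$. By Lemma IV.1 and (4), two codewords have a difference $z$ with $|R_iz|<a_i$ for every $i$. Since $R_iz$ is an integer, we have found $z\in\{0,\pm1\}^S$ with
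$$\|z\|_0>s\qquad\text{and}\qquad|R_iz|\le2d_i/r\quad\text{for all }i.$$

Start with $S$ equal to the set of all items. Find such a vector, remove its support from $S$, and repeat until $|S|\le\mathcal C+3\Lambda$. This takes at most $r$ rounds.

The vectors found have disjoint supports. Their sum $z^*$ therefore lies in $\{0,\pm1\}^n$, has weight at least $n-\mathcal C-3\Lambda$, and satisfies $|R_iz^*|\le2d_i$ for every $i$. ∎

*Proof of Theorem II.2.* Let $x$ be uniform on $\{0,1\}^n$, and let $x'$ consist of its first $n_1$ entries. For a set $T$ of tests, put $y_T=(R_ix)_{i\in T}$. Each count is binomial, so $H(y_T)\le|T|(\frac12\log n+O(1))$.

A Hamming ball of radius $o(n)$ has $2^{o(n)}$ points. The two hypotheses therefore give
$$H(y_T)\ge n_1-o(n)+H(y_T\mid x')\quad\text{if }|T|=q_1,$$
$$H(y_T\mid x')\ge n-n_1-o(n)\quad\text{if }|T|=q_2.$$

Han's inequality [20] states that the average of $H(y_T\mid x')/q$ over all sets $T$ of size $q$ is non-increasing in $q$. Averaging the first inequality over $T$ and dividing by $q_1$, we obtain
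$$\frac12\log n+O(1)\ge\frac{n_1-o(n)}{q_1}+\frac{n-n_1-o(n)}{q_2}.$$
The error terms are $o(\log n)$, because $q_1=\Omega(n/\log n)$. ∎

## V. Discussion, Conclusion, and Future Work

### A. Discussion

Theorem II.1 can be read as a Singleton bound together with a code that meets it. A count has about $\frac12\log n$ useful binary digits, and noise of size $d$ destroys the lowest $\log d$ of them. Inequality (2) says that any $(1+\epsilon)n$ surviving digits nearly determine the data, however they are distributed among the tests. Since erasures are allowed, this also applies to every subset of the rows. One may therefore run the tests in any order and stop once their capacities add up to $(1+\epsilon)n$.

### B. Conclusion

The lower bound $\frac2{1-2\delta}\frac n{\log n}$ stated in [1] is asymptotically tight throughout $0<2\delta\le\kappa<1$. For $\kappa>2\delta$, it can be approached by explicit matrices with nearly linear-time decoding. With $o(n)$ tests, knowing the noise profile in advance gives no first-order saving for recovering all but $o(n)$ items.

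### C. Future work

1. *Efficient universal designs.* The matrix of Theorem II.1 is random, and we know no efficient decoder for it. Theorem III.1 assumes a common bound on the noise in all tests.
2. *Unequal levels below the threshold.* Theorem II.2 concerns a fixed set of items. It does not decide whether one matrix can have ambiguity $n-\mathcal C(\mathbf d)+o(n)$ for all profiles of capacity below $n$.
3. *Sparse data.* We have not determined the leading constant for the sparse problem of [1].
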